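# When is the native space of a nonstationary Matérn kernel a Sobolev space?

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the reproducing kernel Hilbert space, or native space, of the nonstationary Matérn kernel of Paciorek and Schervish. This problem was left open by Osborne and Teckentrup. For smoothness $\nu$ in dimension $d$, put $\tau=\nu+d/2$. We prove that the native space is the Sobolev space $H^\tau$ if and only if the matrix-valued lengthscale field belongs to $H^\tau$.

If a scalar lengthscale is continuous and nowhere locally in $H^\tau$, the native space contains no nonzero function from $H^\tau$, not even a constant. This gives an exact threshold for deep Gaussian processes built from the kernel. When all layers have the same smoothness, the native space of every layer after the first almost surely contains no nonzero smooth function.

Learning rates survive this loss. For every measurable lengthscale field bounded above and below, the eigenvalues and the maximum information gain have the same order as in the stationary case. For every such scalar field, kernel ridge regression attains the minimax rate on $H^\beta$, $\nu\le\beta<\tau$, with no logarithmic factor.

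## 1. Introduction

Many regression functions vary quickly in one part of the input space and slowly in another. A standard way to model this with a Gaussian process is to let the lengthscale depend on the input [6, 8]. Paciorek and Schervish [13] gave the Matérn version of this construction. For a field $\Sigma(x)$ of positive definite matrices, their kernel is

$$
K_\Sigma(x,y)=\frac{\det\Sigma(x)^{1/4}\det\Sigma(y)^{1/4}}{(\det\bar\Sigma)^{1/2}}\,
M_\nu\big(|\bar\Sigma^{-1/2}(x-y)|\big),\qquad \bar\Sigma=\frac{\Sigma(x)+\Sigma(y)}2, \tag{1}
$$

where $M_\nu$ is the Matérn correlation function. It is also called the convolution kernel. Dunlop, Girolami, Stuart and Teckentrup [4] iterate it to define a deep Gaussian process, in which each layer sets the lengthscale of the next. Broukal, Feischl and Osborne [2] study this hierarchy for the purpose of fast sampling.

Guarantees for a kernel method are expressed through the native space of the kernel. For constant $\Sigma$, this is the Sobolev space $H^\tau$ with $\tau=\nu+d/2$. Osborne and Teckentrup [12] analysed regression with three nonstationary kernels, obtained by warping, mixing and convolution. They identified the first two native spaces and reported that they could not identify the third, even for a scalar field $\Sigma=\lambda I$. Their error bounds for (1) therefore assume that the target belongs to an unknown space, and their explicit deep constructions use the other two kernels.

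Which functions does this space contain? For infinitely smooth $\Sigma$, the theory of covariance operators with smooth elliptic symbols [7] leads one to expect $H^\tau$. In a deep Matérn process, however, the lengthscale is a sample path of limited smoothness.

We give a description valid for every field (Proposition 1) and show that the space equals $H^\tau$ exactly when $\Sigma\in H^\tau$ (Proposition 5). For a continuous scalar field that is nowhere in $H^\tau$, the two spaces meet only in zero (Proposition 7). Consequently, a layer of a deep Gaussian process has its expected Sobolev native space exactly when all earlier layers are smoother by more than $d/2$ (Proposition 9).

For the model of [4], a smooth nonzero target thus never satisfies the usual assumption of membership in the native space. We show that this assumption is unnecessary. The order of the spectrum does not depend on the regularity of $\Sigma$ (Proposition 8). For scalar fields, neither does the order of our approximation and regression bounds below smoothness $\tau$ (Propositions 10 and 11). For general matrix fields, this approximation bound fails (Proposition 13).

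The proofs factor the kernel through a pseudo-differential operator and expand its symbol into a sum of products. Takhanov [16] used this combination to study the maximum mean discrepancy. Separation of variables in a symbol is classical [3], and our factorization is the Fourier form of the Gaussian scale mixture in [13].

## 2. Preliminaries

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain, let $\nu>0$, and put $\tau=\nu+d/2$. We write $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$ and $g(x)=\int e^{i\xi\cdot x}\hat g(\xi)\,d\xi$. The Fourier multiplier with symbol $r$ is $r(D)$. The Matérn function is normalized by

$$
M_\nu(|x|)=\frac{\Gamma(\tau)}{\pi^{d/2}\Gamma(\nu)}\int e^{i\xi\cdot x}\langle\xi\rangle^{-2\tau}d\xi,\qquad M_\nu(0)=1 .
$$

Let $\mathcal S$ be the cone of positive definite $d\times d$ matrices, viewed as an open subset of $\mathbb R^m$ with $m=d(d+1)/2$. Put

$$
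\mathcal S_\kappa=\{S:\kappa^{-1}I\preceq S\preceq\kappa I\},\qquad a(S)=(\det S)^{1/4}.
$$

A *field* is a Borel map $\Sigma:\Omega\to\mathcal S_\kappa$ for some $\kappa\ge1$. It is *scalar* if $\Sigma=\lambda I$. The native space of (1) on $\Omega$ is $\mathcal H_\Sigma$, with norm $\|\cdot\|_\Sigma$. Constants $c,C>0$ may depend on $d,\nu,\kappa,\Omega$ and the exponents in a statement. They have no other dependence on $\Sigma$.

### 2.1. Sobolev spaces

We use $\|g\|_{H^s}^2=(2\pi)^d\int\langle\xi\rangle^{2s}|\hat g|^2$ on $\mathbb R^d$ and define $H^s(\Omega)$ by restriction. For $s>d/2$, its elements are identified with their Hölder continuous representatives, and membership is understood pointwise. We need three known facts for $s>d/2$.

**(S1)** The space $H^s(\Omega)$ is an algebra with continuous multiplication. There is an integer $N_s$ such that, for smooth $\psi$ and vector-valued $u\in H^s(\Omega)$,

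$$
\|\psi(u)\|_{H^s(\Omega)}\le C\|\psi\|_{C^{N_s}}(1+\|u\|_{H^s(\Omega)}).
$$

Here $C$ also depends on the number of components of $u$ and a bound for $\|u\|_\infty$. See [17, §3.1]; the statement passes to $\Omega$ by Stein's extension operator. Using a cutoff, it suffices for membership that $\psi$ be smooth near the closure of the range of $u$.

**(S2)** The unit ball of $H^s(\Omega)$ can be covered by at most $\exp(Cu^{-d/s})$ supremum-norm balls of radius $u$. For $0\le s'<s$, the $j$th singular value of the inclusion $H^s(\Omega)\to H^{s'}(\Omega)$ is at most $Cj^{-(s-s')/d}$ [5].

**(S3)** For finite $X\subset\Omega$, let $h_X=\sup_{x\in\Omega}\operatorname{dist}(x,X)$. There is $h_0>0$ such that, if $h_X\le h_0$ and $v\in H^s(\Omega)$ vanishes on $X$, then $\|v\|_{L^2(\Omega)}\le Ch_X^s\|v\|_{H^s(\Omega)}$ [1].

### 2.2. Native spaces and Gaussian processes

If $K(x,y)=\langle\Phi(x),\Phi(y)\rangle$, its native space consists of the functions $\langle w,\Phi(\cdot)\rangle$. The norm is the least norm of a representing $w$ [14, Theorem 4.21]. We also use Driscoll's zero–one law, in the form given in [10].

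**(G)** Let $u$ be a centred Gaussian process on $\Omega$ with continuous paths, and let $s>d/2$. If the native space of its covariance lies in $H^s(\Omega)$ and the inclusion is Hilbert–Schmidt, then $u\in H^s(\Omega)$ with probability one. Otherwise this probability is zero.

## 3. The symbol of the kernel

We begin by treating the lengthscale as an additional input.

**Definition.** Let $c_1=2^\tau/(\pi^{d/2}\Gamma(\nu))$. Let $\mathcal E$ be the real Hilbert space of functions $w:(0,\infty)\times\mathbb R^d\to\mathbb C$ with $w(t,-\xi)=\overline{w(t,\xi)}$ and

$$
\|w\|_{\mathcal E}^2=c_1^{-1}\iint|w(t,\xi)|^2\,t^{1-\tau}e^{2t}\,dt\,d\xi<\infty .
$$

Let $\mathcal E_0$ be its dense subspace of continuous, compactly supported functions. For $x\in\mathbb R^d$ and $S\in\mathcal S$, put

$$
F_w(x,S)=a(S)\iint e^{i\xi\cdot x-t\xi^TS\xi}\,w(t,\xi)\,dt\,d\xi .
$$

Substituting $S=\Sigma(x)$ gives a pseudo-differential operator with symbol $a(\Sigma(x))e^{-t\xi^T\Sigma(x)\xi}$, which is vector-valued through $t$.

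**Proposition 1.**

(a) For every field,

$$
\mathcal H_\Sigma=\{F_w(\cdot,\Sigma(\cdot)):w\in\mathcal E\},\qquad
\|h\|_\Sigma=\min\{\|w\|_{\mathcal E}:h=F_w(\cdot,\Sigma(\cdot))\}.
$$

(b) The operator $A(S)w=F_w(\cdot,S)$ is bounded from $\mathcal E$ to $H^\tau(\mathbb R^d)$. It is real-analytic in $S\in\mathcal S$ in operator norm.

(c) For every $w$ and $x$, we have $F_w(x,zI)\to0$ as $z\downarrow0$.

*Proof.* We have $F_w(x,S)=\langle w,\Phi(x,S)\rangle_{\mathcal E}$, where

$$
\Phi(x,S)(t,\xi)=c_1a(S)\,t^{\tau-1}e^{-2t}e^{-i\xi\cdot x-t\xi^TS\xi}.
$$

With $\bar S=(S+S')/2$, integration in $t$ gives

$$
\langle\Phi(x,S),\Phi(y,S')\rangle_{\mathcal E}
=\frac{\Gamma(\tau)\,a(S)a(S')}{\pi^{d/2}\Gamma(\nu)}\int\frac{e^{i\xi\cdot(x-y)}}{(1+\xi^T\bar S\xi)^\tau}\,d\xi .
$$

Changing variables to $\bar S^{1/2}\xi$ recovers (1). This proves (a) and shows that $\|\Phi(x,S)\|_{\mathcal E}=1$.

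For complex symmetric $S$ with $\operatorname{Re}S\succeq cI$, the Cauchy–Schwarz inequality gives

$$
\Big|\int e^{-t\xi^TS\xi}w\,dt\Big|^2\le\frac{\Gamma(\tau)}{(2+2c|\xi|^2)^\tau}\int|w|^2t^{1-\tau}e^{2t}dt .
$$

Thus, after complexification, $A(S)/a(S)$ extends to a locally bounded operator family on $\{\operatorname{Re}S\succ0\}$. It is holomorphic on each $w\in\mathcal E_0$. By density and Cauchy's formula, it is holomorphic in operator norm. This proves (b).

For $w\in\mathcal E_0$ we have $|F_w(x,zI)|\le z^{d/4}\|w\|_{L^1}$. Density and $\|\Phi\|_{\mathcal E}=1$ give (c). ∎

### 3.1. Separation of variables

**Proposition 2.** There are smooth functions $e_k$ on $\mathbb R^m$, $k\in\mathbb N_0^m$, with $|e_k|\le1$ and $\|e_k\|_{C^N}\le C_N\langle k\rangle^N$, which have the following property. Every smooth map $Z$ from $\mathcal S$ to a Banach space has an expansion

$$
Z(S)=\sum_ke_k(S)Z_k\quad(S\in\mathcal S_\kappa),\qquad
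\|Z_k\|\le C_N\langle k\rangle^{-N}\|Z\|_{C^N(\mathcal S_{2\kappa})}\quad\text{for all }N.
$$

*Proof.* Multiply $Z$ by a smooth cutoff equal to one on $\mathcal S_\kappa$ and supported in the interior of $\mathcal S_{2\kappa}$. Expand the product in a cosine series on a cube containing $\mathcal S_{2\kappa}$. Integration by parts bounds the coefficients. ∎

Applied to $A$, this gives the uniformly convergent expansion

$$
F_w(x,\Sigma(x))=\sum_ke_k(\Sigma(x))\,(A_kw)(x),\qquad\|A_k\|_{\mathcal E\to H^\tau}\le C_N\langle k\rangle^{-N}. \tag{2}
$$

For $s>d/2$, write $L_s=1+\|\Sigma\|_{H^s(\Omega)}$. If this is finite, (S1) gives

$$
\|e_k(\Sigma)v\|_{H^s(\Omega)}\le C\langle k\rangle^{N_s}L_s\|v\|_{H^s(\Omega)}. \tag{3}
$$

### 3.2. An approximate right inverse

The next proposition places a small perturbation of a Sobolev function in $\mathcal H_\Sigma$. The cost is an arbitrarily small power of the inverse accuracy.

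**Proposition 3.** Fix $\eta>0$. The following hold for all $\varepsilon\in(0,1]$, with constants independent of $\varepsilon$.

(a) There is an operator $Rg=\sum_ke_k(\Sigma)\,r_k(D)g$, with $\|r_k\|_\infty\le C_N\varepsilon\langle k\rangle^{-N}$ for all $N$, such that

$$
\|a(\Sigma)(g+Rg)\|_\Sigma\le C\varepsilon^{-\eta}\|g\|_{H^\tau}\qquad(g\in H^\tau(\mathbb R^d)).
$$

(b) There is a function $b$ on $[\kappa^{-1},\kappa]$, with $|b-1|\le C\varepsilon$, such that for every scalar field

$$
\|b(\lambda)f\|_\Sigma\le C\varepsilon^{-\eta}\|f\|_{H^\tau(\Omega)}\qquad(f\in H^\tau(\Omega)).
$$

*Proof.* Choose an integer $Q\ge(\tau+3)/(2\eta)$ and put $\delta=\varepsilon^{1/Q}/3$. Let $p$ be a polynomial on $[1,2]$, extended by zero, with $\int p=1$ and $\int r^jp(r)\,dr=0$ for $1\le j<Q$. Its Laplace transform has the form

$$
\mathcal Lp(z)=1+z^Q\psi(z),\qquad\psi\text{ entire}.
$$

Put $p_\delta(r)=\delta^{-1}p(r/\delta)$.

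(a) Take $w(t,\xi)=\hat g(\xi)\langle\xi\rangle^2p_\delta(t\langle\xi\rangle^2)$. Since $t\le1$ on its support,

$$
\|w\|_{\mathcal E}^2\le C\|g\|_{H^\tau}^2\int p_\delta(r)^2r^{1-\tau}dr\le C\delta^{-\tau}\|g\|_{H^\tau}^2\le C\varepsilon^{-2\eta}\|g\|_{H^\tau}^2 .
$$

Moreover, $F_w(\cdot,S)=a(S)(g+r(S,D)g)$, where

$$
r(S,\xi)=\delta^Q\omega^Q\psi(\delta\omega),\qquad\omega=\xi^TS\xi/\langle\xi\rangle^2 .
$$

The function $\omega$ is linear in $S$, with coefficients bounded in $\xi$. Hence $S\mapsto r(S,\cdot)$ is smooth in the supremum norm, and each of its derivatives is $O(\varepsilon)$ on $\mathcal S_{2\kappa}$. Propositions 1 and 2 now prove (a).

(b) We first extend $f$ so that it has no frequencies in the ball $|\xi|^2\le4\kappa Q$. Let $\Pi$ be the $L^2$ projection onto these frequencies. Choose $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on $\Omega$. The positive compact operator $\Pi\chi\Pi$ has norm less than one, because an eigenfunction with eigenvalue one would be both band-limited and compactly supported. Thus $\Pi(1-\chi)\Pi$ is invertible on the range of $\Pi$.

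Let $g_0$ be the minimum-norm extension of $f$. Solve $\Pi(1-\chi)v=\Pi g_0$ with $v=\Pi v$, and put $g=g_0-(1-\chi)v$. Then $g=f$ on $\Omega$ and $\Pi g=0$. Since $v$ is band-limited, $\|g\|_{H^\tau}\le C\|f\|_{H^\tau(\Omega)}$.

Next put $T=2\kappa Q\log(1/\delta)$ and

$$
\tilde p=p_\delta*\frac{r^{d/4-1}\mathbf 1_{(0,T)}(r)}{\Gamma(d/4)},\qquad b(z)=z^{d/4}\mathcal L\tilde p(z).
$$

For $z\in[\kappa^{-1},\kappa]$,

$$
\mathcal L\tilde p(z)=\mathcal Lp(\delta z)\big(z^{-d/4}+O(e^{-T/(2\kappa)})\big)=z^{-d/4}+O(\delta^Q).
$$

Hence $|b-1|\le C\varepsilon$. The choice $w(t,\xi)=\hat g(\xi)|\xi|^2\tilde p(t|\xi|^2)$ gives $F_w(x,zI)=b(z)g(x)$.

The function $\tilde p$ is supported in $[\delta,T+1]$, and Young's inequality gives $\|\tilde p\|_2^2\le C\delta^{-1}T^{d/2}$. On this support, $r^{1-\tau}\le(T+1)\delta^{-\tau}$. Also $e^{2r/|\xi|^2}\le C/\delta$ when $|\xi|^2\ge4\kappa Q$. Therefore

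$$
\|w\|_{\mathcal E}^2=c_1^{-1}\int|\hat g|^2|\xi|^{2\tau}\int\tilde p(r)^2r^{1-\tau}e^{2r/|\xi|^2}dr\,d\xi\le C\delta^{-\tau-3}\|g\|_{H^\tau}^2 .
$$

The choice of $Q$ completes the proof. ∎

## 4. A criterion for Sobolev equivalence

**Proposition 4.** Let $s>d/2$.

(a) If $\mathcal H_\Sigma\subset H^s(\Omega)$, then $\Sigma\in H^s(\Omega)$.

(b) If $\Sigma\in H^s(\Omega)$ and $s\le\tau$, then $\|h\|_{H^s(\Omega)}\le CL_s\|h\|_\Sigma$ for all $h\in\mathcal H_\Sigma$. If also $s<\nu$, this inclusion is Hilbert–Schmidt.

*Proof.* (a) We recover $\Sigma$ from finitely many elements of $\mathcal H_\Sigma$. For $w\in\mathcal E_0$, the function $F_w$ is smooth in $(x,S)$.

If $F_w(x,S)=F_w(x,S')$ for all such $w$, then $a(S)e^{-t\xi^TS\xi}=a(S')e^{-t\xi^TS'\xi}$ for all $t,\xi$, so $S=S'$. Similarly, suppose all their derivatives in a symmetric direction $H$ vanish at $(x,S)$. Then $\frac14\operatorname{tr}(S^{-1}H)=t\,\xi^TH\xi$ for all $t,\xi$, so $H=0$.

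By compactness of $\mathcal C=\bar\Omega\times\mathcal S_\kappa$, finitely many $w_i\in\mathcal E_0$ make

$$
\Psi(x,S)=(x,F_{w_1}(x,S),\dots,F_{w_N}(x,S))
$$

an immersion at every point of $\mathcal C$. An immersion is locally injective, so the pairs of distinct points of $\mathcal C$ with equal images form a compact set. Adding finitely many $w_i$ separates all these pairs.

Now $\Psi$ is injective and immersive on $\mathcal C$, and hence embeds a neighbourhood of it. There is therefore a smooth, compactly supported $\Theta$ with $\Theta(\Psi(x,S))=S$ on $\mathcal C$. The functions $h_i=F_{w_i}(\cdot,\Sigma(\cdot))$ belong to $\mathcal H_\Sigma\subset H^s(\Omega)$, and

$$
\Sigma(x)=\Theta(x,h_1(x),\dots,h_N(x)).
$$

By (S1), $\Sigma\in H^s(\Omega)$.

(b) Sum (2) using (3). If $s<\nu$, then $\tau-s>d/2$, so restriction from $H^\tau(\mathbb R^d)$ to $H^s(\Omega)$ is Hilbert–Schmidt by (S2). The same sum then converges in Hilbert–Schmidt norm. ∎

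**Proposition 5.** We have $\mathcal H_\Sigma=H^\tau(\Omega)$ if and only if $\Sigma\in H^\tau(\Omega)$. In that case, for every $\eta>0$,

$$
cL_\tau^{-1}\|f\|_{H^\tau(\Omega)}\le\|f\|_\Sigma\le CL_\tau^{1+\eta}\|f\|_{H^\tau(\Omega)} .
$$

*Proof.* Necessity and the left inequality follow from Proposition 4. For the right inequality, let $E:H^\tau(\Omega)\to H^\tau(\mathbb R^d)$ be the minimum-norm extension, which is linear. Take $R$ from Proposition 3(a). By (3), the operator $RE$ has norm at most $C\varepsilon L_\tau$ on $H^\tau(\Omega)$. Choose $\varepsilon=c/L_\tau$ so that this is at most $1/2$.

For $f\in H^\tau(\Omega)$, put $g=(I+RE)^{-1}(f/a(\Sigma))$. By (S1), $\|g\|_{H^\tau(\Omega)}\le CL_\tau\|f\|_{H^\tau(\Omega)}$. Since $f=a(\Sigma)(Eg+REg)$ on $\Omega$, Proposition 3(a) gives the claim. ∎

## 5. Rough lengthscales

We say that a function is *nowhere $H^s$* if it belongs to $H^s(B)$ for no open ball $B\subset\Omega$. The graph of such a function is a set of uniqueness in the following sense.

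**Proposition 6.** Let $\lambda:\Omega\to(0,\infty)$ be continuous and nowhere $H^\tau$. Let $z\mapsto U(\cdot,z)$ be real-analytic from $(0,\infty)$ to $H^\tau(\mathbb R^d)$. If $U(x,\lambda(x))=0$ on an open set $V\subset\Omega$, then $U=0$ on $V\times(0,\infty)$.

*Proof.* Suppose that $\partial_zU(x_0,\lambda(x_0))\ne0$ for some $x_0\in V$. Extend $U$ holomorphically in $z$ near $\lambda(x_0)$. The extension is jointly continuous in $(x,z)$, because $\tau>d/2$. Choose a small circle $\mathcal O$ around $\lambda(x_0)$ such that this simple zero is the only zero of $U(x_0,\cdot)$ in the closed disc.

For $x$ in a sufficiently small ball $B\subset V$ around $x_0$, the modulus $|U(x,z)|$ is bounded below on $\mathcal O$. By Rouché's theorem, there is exactly one zero inside $\mathcal O$. By continuity of $\lambda$, that zero is $\lambda(x)$. Hence

$$
\lambda(x)=\frac1{2\pi i}\oint_{\mathcal O}z\,\frac{\partial_zU(x,z)}{U(x,z)}\,dz\qquad(x\in B).
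$$

By (S1), applied to real and imaginary parts, $U(\cdot,z)$ is invertible in the complex Banach algebra $H^\tau(B)$ for each $z\in\mathcal O$. Inversion is continuous, so the integrand is a continuous $H^\tau(B)$-valued function of $z$. Thus $\lambda\in H^\tau(B)$, a contradiction.

It follows that $\partial_zU(x,\lambda(x))=0$ on $V$. The function $\partial_zU$ therefore satisfies the same hypotheses as $U$. By induction, all derivatives of $U(x,\cdot)$ vanish at $\lambda(x)$. Analyticity finishes the proof. ∎

Let $\mathcal B$ be the native space of the kernel $\langle\Phi(x,zI),\Phi(y,z'I)\rangle_{\mathcal E}$ on $\Omega\times(0,\infty)$. It consists of the functions $F_w(x,zI)$ of $d+1$ variables, and does not depend on $\lambda$.

**Proposition 7.** Let $\Sigma=\lambda I$ be a continuous field that is nowhere $H^\tau$.

(a) The map $F\mapsto F(\cdot,\lambda(\cdot))$ is an isometry of $\mathcal B$ onto $\mathcal H_\Sigma$.

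(b) If $h\in\mathcal H_\Sigma$ belongs to $H^\tau(B)$ on a ball $B\subset\Omega$, then $h=0$ on $B$. In particular,

$$
\mathcal H_\Sigma\cap H^\tau(\Omega)=\{0\}.
$$

*Proof.* By Propositions 1(b) and 6, $F_w(x,zI)$ vanishes on the graph of $\lambda$ if and only if it vanishes on $\Omega\times(0,\infty)$. Thus $\mathcal B$ and $\mathcal H_\Sigma$ are the same quotient of $\mathcal E$, which proves (a).

For (b), let $w$ represent $h$, and let $g\in H^\tau(\mathbb R^d)$ extend $h|_B$. Apply Proposition 6 to $U(x,z)=F_w(x,zI)-g(x)$. It gives $F_w(x,zI)=g(x)$ for all $x\in B$ and $z>0$. Letting $z\downarrow0$ and using Proposition 1(c), we obtain $g=0$ on $B$. ∎

## 6. The spectrum for an arbitrary field

For a probability measure $P$ on $\Omega$, let $\mu_1(P)\ge\mu_2(P)\ge\cdots$ be the eigenvalues of the integral operator of $K_\Sigma$ on $L^2(P)$. Let $G_X$ be the Gram matrix at a list of points $X$. The maximum information gain is

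$$
\gamma_n=\sup_{X\in\Omega^n}\tfrac12\log\det(I+G_X).
$$

For its sharp order in the stationary case, see [9].

**Proposition 8.** The following hold for every field.

(a) For every $P$, $\mu_j(P)\le Cj^{-2\tau/d}$. For uniform $P$, also $\mu_j(P)\ge cj^{-2\tau/d}$.

(b) If the points of $X$ have pairwise distances at least $q\in(0,1]$, then $G_X\succeq cq^{2\nu}I$.

(c) For $X\in\Omega^n$ and $\theta>0$, $\log\det(I+G_X/\theta)\le C(n/\theta)^{d/(2\tau)}$. Moreover,

$$
cn^{d/(2\nu+d)}\le\gamma_n\le Cn^{d/(2\nu+d)}.
$$

*Proof.* Let $\iota:H^\tau(\mathbb R^d)\to L^2(P)$ be restriction. If its $j$th singular value is $u>0$, the image of the unit ball contains a $j$-dimensional ball of radius $u$. Covering this by balls of radius $u/2$ requires at least $2^j$ balls. By (S2), $j\le Cu^{-d/\tau}$. Thus, for every $u>0$, the operator $\iota$ is within $u$ of an operator of rank at most $Cu^{-d/\tau}$.

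Take weights $\pi_k$ proportional to $\langle k\rangle^{-m-1}$ and summing to one. Approximate the $k$th term of (2), as an operator into $L^2(P)$, to accuracy $u\pi_k$. Since $|e_k|\le1$, the total rank required is at most

$$
C\sum_k\big(\|A_k\|/(u\pi_k)\big)^{d/\tau}\le Cu^{-d/\tau}.
$$

The $\mu_j(P)$ are the squared singular values of the operator (2). This proves the upper bound in (a).

For (b), put $\|v\|_{(q)}=\|v(q\,\cdot)\|_{H^\tau}$. Then

$$
\|v\|_{H^\tau}\le q^{-\nu}\|v\|_{(q)},\qquad
\|r(D)v\|_{(q)}\le\|r\|_\infty\|v\|_{(q)},\qquad
\sum_i|v(x_i)|^2\le C\|v\|_{(q)}^2 .
$$

The first two bounds follow by Fourier transformation. The last holds because the reproducing kernel of $H^\tau(\mathbb R^d)$ decays exponentially, so its Gram matrices on $1$-separated sets have bounded row sums.

Fix a smooth $\varphi$ supported in $\{|x|<1/2\}$ with $\varphi(0)=1$. For a vector $y$, put

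$$
g_y=\sum_iy_i\varphi((\cdot-x_i)/q),\qquad h_y=a(\Sigma)(g_y+Rg_y).
$$

Disjointness of the supports, used with an integer Sobolev order above $\tau$, gives $\|g_y\|_{(q)}\le C|y|$. Take $\eta=1$ and a sufficiently small constant $\varepsilon$ in Proposition 3(a). The bounds above yield

$$
\|h_y\|_\Sigma\le Cq^{-\nu}|y|,\qquad
\Big(\sum_i|Rg_y(x_i)|^2\Big)^{1/2}\le\frac{|y|}2,\qquad
\|Rg_y\|_{L^2(\Omega)}\le\frac12\|g_y\|_{L^2(\mathbb R^d)}. \tag{4}
$$

Given a vector $\alpha$, choose $y_i=a(\Sigma(x_i))\alpha_i$. Then

$$
\tfrac12|y|^2\le\sum_i\alpha_ih_y(x_i)\le(\alpha^TG_X\alpha)^{1/2}\,Cq^{-\nu}|y| .
$$

Since $|y|\ge c|\alpha|$, this proves (b).

Now choose $j$ points with separation $q=cj^{-1/d}$, such that all the bumps are supported in $\Omega$. By (4),

$$
\|h_y\|_{L^2(\Omega)}\ge cq^{d/2}|y|\ge cq^\tau\|h_y\|_\Sigma .
$$

The $h_y$ form a $j$-dimensional space, so the min–max principle gives the lower bound in (a).

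For (c), apply (a) to the empirical measure of $X$:

$$
\log\det(I+G_X/\theta)\le\int_0^\infty\log\big(1+C(n/\theta)u^{-2\tau/d}\big)\,du\le C(n/\theta)^{d/(2\tau)} .
$$

For the lower bound, take $j=\lceil n^{d/(2\tau)}\rceil$ separated points as above and repeat each at least $\lfloor n/j\rfloor$ times. By (b), the Gram matrix has $j$ eigenvalues of size at least $c(n/j)j^{-2\nu/d}\ge c$. ∎

### 6.1. The deep Gaussian process case

Let $\phi:\mathbb R\to(0,\infty)$ be smooth with nonvanishing derivative, for example $\phi=\exp$. Fix $\nu_0,\nu_1,\ldots>0$ and put $\tau_\ell=\nu_\ell+d/2$. Starting from $\lambda_0=1$, draw $u_\ell$ from the centred Gaussian process with kernel (1), smoothness $\nu_\ell$ and field $\lambda_\ell I$. Then set $\lambda_{\ell+1}=\phi(u_\ell)$. Equal values of $\nu_\ell$ give the construction of [4, §2.2].

Every layer has a Hölder continuous version, which we use. Indeed, if $\lambda_\ell$ is a Hölder field, (2) shows that the unit ball of its native space is uniformly Hölder. Thus $\mathbb E[(u_\ell(x)-u_\ell(y))^2\mid\lambda_\ell]$ is bounded by a multiple of a positive power of $|x-y|$, and Kolmogorov's criterion applies. It follows that $\lambda_{\ell+1}$ is a Hölder field, with a random $\kappa$.

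**Proposition 9.** For each $\ell\ge1$, the following holds almost surely.

- If $\min_{j<\ell}\nu_j>\nu_\ell+d/2$, the native space of layer $\ell$ is $H^{\tau_\ell}(\Omega)$.
- Otherwise, it contains no nonzero element of $H^{\tau_\ell}(\Omega)$.

*Proof.* Fix $s>d/2$. We show by induction that, almost surely, $\lambda_\ell\in H^s(\Omega)$ if $s<\nu_j$ for all $j<\ell$, and that otherwise $\lambda_\ell$ is nowhere $H^s$. The case $\ell=0$ is trivial. By (S1), $u_\ell$ and $\lambda_{\ell+1}$ belong to $H^s$ on the same balls, and likewise on $\Omega$.

Condition on $\lambda_\ell$. If $\lambda_\ell\in H^s(\Omega)$ and $s<\nu_\ell$, then Proposition 4(b) and (G) give $u_\ell\in H^s(\Omega)$ almost surely.

Conversely, suppose that $u_\ell\in H^s(B)$ with positive probability for a ball $B\subset\Omega$. By (G), the native space on $B$ has a Hilbert–Schmidt inclusion into $H^s(B)$. Proposition 4(a) gives $\lambda_\ell\in H^s(B)$. Let $\sigma_j$ be the singular values of this inclusion. Compose it with the inclusion into $L^2(B)$. The product inequality for singular values, Proposition 8(a) and (S2) give

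$$
c(2j)^{-\tau_\ell/d}\le C\sigma_jj^{-s/d}.
$$

Since $\sum\sigma_j^2<\infty$, this forces $s<\nu_\ell$.

Thus, if $\lambda_\ell$ is nowhere $H^s$ or $s\ge\nu_\ell$, the event $u_\ell\in H^s(B)$ has probability zero for each $B$. Taking all balls with rational centre and radius completes the induction. Finally, set $s=\tau_\ell$ and apply Propositions 5 and 7. ∎

## 7. Learning rates

Throughout this section, the field is fixed independently of the data. The bias of a kernel method is governed by

$$
\mathcal A_\Sigma(f,\rho)=\min_{h\in\mathcal H_\Sigma}\big\{\|f-h\|_{L^2(\Omega)}^2+\rho\|h\|_\Sigma^2\big\},\qquad\rho>0 .
$$

**Proposition 10.** Let $0<\beta<\tau$ and $g\in H^\beta(\Omega)$. Suppose either that $\Sigma$ is scalar and $f=g$, or that $\Sigma$ is any field and $f=a(\Sigma)g$. Then

$$
\mathcal A_\Sigma(f,\rho)\le C\rho^{\beta/\tau}\|g\|_{H^\beta(\Omega)}^2 .
$$

*Proof.* For $\rho>1$, take $h=0$. Otherwise, normalize $g$ and extend it with $\|g\|_{H^\beta}=1$. Let $g_j$ be its part with frequencies $2^j\le\langle\xi\rangle<2^{j+1}$, for $j\ge0$. Then $\|g_j\|_{L^2}\le2^{-j\beta}$ and $\|g_j\|_{H^\tau}\le C2^{j(\tau-\beta)}$.

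For $j\le J$, apply the appropriate part of Proposition 3 to $g_j$, with

$$
\varepsilon_j=2^{-2\beta(J-j)},\qquad\eta=\frac{\tau-\beta}{4\beta}.
$$

Each perturbation has $L^2(\Omega)$ norm at most $C\varepsilon_j\|g_j\|_{L^2}$. The sum $h$ of the resulting functions satisfies

$$
\|f-h\|_{L^2(\Omega)}\le C\sum_{j\le J}\varepsilon_j2^{-j\beta}+C\sum_{j>J}2^{-j\beta}\le C2^{-J\beta},
$$

$$
\|h\|_\Sigma\le C\sum_{j\le J}2^{(J-j)(\tau-\beta)/2}\,2^{j(\tau-\beta)}\le C2^{J(\tau-\beta)} .
$$

Choose $2^J$ within a factor of two of $\rho^{-1/(2\tau)}$. ∎

The restriction $\beta<\tau$ is sharp. Let $\lambda$ be as in Proposition 7 and let $0\ne f\in H^\tau(\Omega)$. If $\mathcal A_\Sigma(f,\rho)/\rho$ were bounded along a sequence $\rho\to0$, the minimizers would be bounded in $\mathcal H_\Sigma$ and would converge to $f$ in $L^2$. A weak limit would equal $f$ almost everywhere, hence everywhere by continuity. This contradicts Proposition 7.

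Now let $(X_i,Y_i)$ be i.i.d., with $\mathbb E[Y_i\mid X_i]=f(X_i)$ and $\operatorname{Var}(Y_i\mid X_i)\le\sigma^2$. Assume that the law $P$ of $X_i$ has a bounded density. Kernel ridge regression with parameter $\theta>0$ is

$$
f_n(x)=\big(K_\Sigma(x,X_i)\big)_{i\le n}^T\,(G_X+\theta I)^{-1}Y .
$$

This is also the Gaussian process posterior mean for noise variance $\theta$.

**Proposition 11.** Let $f,g,\beta$ be as in Proposition 10. Then

$$
\mathbb E\|f_n-f\|_{L^2(P)}^2\le C\Big(1+\frac1\theta\Big)^2\Big[\Big(\frac\theta n\Big)^{\beta/\tau}\|g\|_{H^\beta(\Omega)}^2+\frac{\sigma^2}n\Big(\frac n\theta\Big)^{d/(2\tau)}\Big],
$$

where $C$ also depends on the density bound. In particular, for $\nu\le\beta<\tau$ and $\theta\asymp n^{2(\beta-\nu)/(2\beta+d)}$, the risk is $O(n^{-2\beta/(2\beta+d)})$.

*Proof.* We use a leave-one-out argument, as in [11]. Take $n+1$ observations with Gram matrix $G$, and put $W=(G+\theta I)^{-1}$ and $\mathbf f=(f(X_i))_i$. Let $\alpha$ be the weights for predicting at $X_i$ from the other $n$ observations. Block inversion shows that the noiseless prediction error is $(W\mathbf f)_i/W_{ii}$, and that $1/W_{ii}=\theta+v_i$, where

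$$
v_i=\Big\|K_\Sigma(\cdot,X_i)-\sum_{j\ne i}\alpha_jK_\Sigma(\cdot,X_j)\Big\|_\Sigma^2+\theta|\alpha|^2\le1 .
$$

The conditional variance of the prediction is at most $\sigma^2|\alpha|^2\le\sigma^2v_i/\theta$. Also $(GW)_{ii}=v_i/(\theta+v_i)$. By exchangeability,

$$
(n+1)\,\mathbb E\|f_n-f\|_{L^2(P)}^2\le(1+\theta)^2\,\mathbb E|W\mathbf f|^2+\sigma^2(1+1/\theta)\,\mathbb E\operatorname{tr}(GW).
$$

For the first term, use

$$
\theta^2|W\mathbf f|^2\le\theta\,\mathbf f^TW\mathbf f=\min_h\Big\{\sum_i(f(X_i)-h(X_i))^2+\theta\|h\|_\Sigma^2\Big\}.
$$

The expectation of the right side is at most $C(n+1)\mathcal A_\Sigma(f,\theta/n)$. For the second term, use $\operatorname{tr}(GW)\le\log\det(I+G/\theta)$. Propositions 10 and 8(c) complete the proof. ∎

This is the minimax rate for smoothness $\beta$ [15]. At $\beta=\nu$ the parameter $\theta$ is constant. Ordinary Gaussian process regression is therefore minimax on $H^\nu$ for every measurable scalar field.

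We next treat noise-free data, the main setting of [12]. Let $I_Xf$ be the minimum-norm interpolant in $\mathcal H_\Sigma$. It exists for distinct points by Proposition 8(b).

**Proposition 12.** Let $f\in H^\tau(\Omega)$, $\eta>0$ and $h_X\le h_0$.

(a) If $\Sigma\in H^\tau(\Omega)$, then

$$
\|f-I_Xf\|_{L^2(\Omega)}\le CL_\tau^{2+\eta}h_X^\tau\|f\|_{H^\tau(\Omega)}.
$$

(b) Suppose that $\Sigma$ is scalar and belongs to $H^s(\Omega)$, where $d/2<s\le\tau$. If the pairwise distances in $X$ are at least $q\in(0,1]$, then

$$
\|f-I_Xf\|_{L^2(\Omega)}\le CL_s\,h_X^s\,q^{-\eta}\|f\|_{H^\tau(\Omega)}.
$$

*Proof.* Part (a) follows from (S3), Proposition 5 and $\|f-I_Xf\|_\Sigma\le\|f\|_\Sigma$.

For (b), normalize $\|f\|_{H^\tau(\Omega)}=1$. Apply Proposition 3(b) with $\varepsilon=q^\tau$ and exponent $\eta/\tau$. It gives $h$ with $\|h\|_\Sigma\le Cq^{-\eta}$ and $\sup_\Omega|f-h|\le Cq^\tau$. There are at most $Cq^{-d}$ points, so the vector $(f-h)|_X$ has Euclidean norm at most $Cq^\nu$. By Proposition 8(b), $\|I_X(f-h)\|_\Sigma\le C$. Hence $\|I_Xf\|_\Sigma\le Cq^{-\eta}$. Now apply Proposition 4(b) and (S3). ∎

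Finally, for matrix fields Proposition 10 requires smoothness of $f/a(\Sigma)$. This cannot be replaced by smoothness of $f$, even at the price of a slower rate.

**Proposition 13.** Let $d\ge2$ and $f(x)=x_1^2$. There is $c_*>0$ such that

$$
\sup_{\Sigma:\Omega\to\mathcal S_2}\mathcal A_\Sigma(f,\rho)\ge c_*\qquad\text{for every }\rho>0 .
$$

*Proof.* For $z\in[1,2]^2$, put $S(z)=\operatorname{diag}(z_1,z_2,1,\dots,1)$. For $w\in\mathcal E_0$, differentiation under the integral shows that $U(x,z)=F_w(x,S(z))/a(S(z))$ satisfies

$$
\partial_{z_1}\partial_{x_2}^2U=\partial_{z_2}\partial_{x_1}^2U .
$$

In the sense of distributions, this equation persists for all $w\in\mathcal E$ and under limits in $L^2(\Omega\times(1,2)^2)$. The function $x_1^2(z_1z_2)^{-1/4}$ does not satisfy it. Therefore $f$ has squared distance $c_*>0$, in this space, from the set of functions $F_w(x,S(z))$.

Put $\Sigma_N(x)=S(1+\{Nx_1\},1+\{Nx_2\})$, where braces denote fractional parts. For fixed $\rho$, the minimum defining $\mathcal A_{\Sigma_N}(f,\rho)$ may be restricted to $\|w\|_{\mathcal E}^2\le\|f\|_{L^2(\Omega)}^2/\rho$. By Proposition 1(b), the corresponding functions are bounded and equicontinuous on $\bar\Omega\times[1,2]^2$. Periodic averaging therefore gives, uniformly over these $w$,

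$$
\int_\Omega|f(x)-F_w(x,\Sigma_N(x))|^2dx\;\longrightarrow\;\int_\Omega\int_{[1,2]^2}|f(x)-F_w(x,S(z))|^2dz\,dx\ge c_* .
$$

Thus $\liminf_N\mathcal A_{\Sigma_N}(f,\rho)\ge c_*$. ∎

## References

[1] R. Arcangéli, M. C. López de Silanes and J. J. Torrens. An extension of a bound for functions in Sobolev spaces, with applications to $(m,s)$-spline interpolation and smoothing. *Numerische Mathematik*, 107:181–211, 2007.

[2] O. Broukal, M. Feischl and C. Osborne. Wavelet compression for sampling deep Gaussian processes. arXiv:2610.20266, 2026.

[3] R. Coifman and Y. Meyer. *Au delà des opérateurs pseudo-différentiels*. Astérisque 57, 1978.

[4] M. M. Dunlop, M. A. Girolami, A. M. Stuart and A. L. Teckentrup. How deep are deep Gaussian processes? *Journal of Machine Learning Research*, 19(54):1–46, 2018.

[5] D. E. Edmunds and H. Triebel. *Function Spaces, Entropy Numbers, Differential Operators*. Cambridge University Press, 1996.

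[6] M. N. Gibbs. *Bayesian Gaussian Processes for Regression and Classification*. PhD thesis, University of Cambridge, 1997.

[7] H. Harbrecht, L. Herrmann, K. Kirchner and C. Schwab. Multilevel approximation of Gaussian random fields: covariance compression, estimation, and spatial prediction. *Advances in Computational Mathematics*, 50, 2024.

[8] D. Higdon, J. Swall and J. Kern. Non-stationary spatial modeling. In *Bayesian Statistics 6*, 1999.

[9] D. Janz, A. Akhavan and A. B. Tsybakov. Maximum effective dimension and information gain. arXiv:2608.24450, 2026.

[10] M. N. Lukić and J. H. Beder. Stochastic processes with sample paths in reproducing kernel Hilbert spaces. *Transactions of the American Mathematical Society*, 353:3945–3969, 2001.

[11] J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. *Comptes Rendus Mathématique*, 360:1055–1063, 2022.

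[12] C. Osborne and A. L. Teckentrup. Convergence rates of non-stationary and deep Gaussian process regression. arXiv:2312.07320, 2023.

[13] C. J. Paciorek and M. J. Schervish. Nonstationary covariance functions for Gaussian process regression. In *Advances in Neural Information Processing Systems 16*, 2003.

[14] I. Steinwart and A. Christmann. *Support Vector Machines*. Springer, 2008.

[15] C. J. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10:1040–1053, 1982.

[16] R. Takhanov. How many moments does MMD compare? arXiv preprint, 2021.

[17] M. E. Taylor. *Pseudodifferential Operators and Nonlinear PDE*. Birkhäuser, 1991.
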